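# Convex shapes with the fastest local convergence of the iterative closest point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which surface is registered fastest by the point-to-point iterative closest point algorithm with iteratively reweighted least squares. We consider local convergence, modulo the symmetries of the model, for exact data sampled uniformly from a closed surface in $\mathbb R^d$, in the limit of many points. The contraction factor is then at least $1-1/d$. Among convex bodies without continuous symmetries, only the regular simplex attains this value. In $\mathbb R^3$, with symmetries allowed, exactly three convex shapes attain it: the regular tetrahedron, the ball, and the circular cone whose slant height is three times its base radius. The same shapes are optimal in the limit of small Gaussian noise. The proof rests on a sharp inequality for the second moments of the boundary of a convex body.

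**Keywords** Convergence rate · Convex body · ICP · IRLS · Registration · Shape optimization

## 1 Introduction

To register measured points to a model surface is to find the rigid motion that brings them as close to the surface as possible. The standard tool is the iterative closest point (ICP) algorithm [4]. Its speed depends strongly on the surface. This matters in inspection, where the shape is given, and in the design of tracking targets, where it can be chosen.

Bergström and Edlund [2] study a robust version based on iteratively reweighted least squares (IRLS) and prove that its objective values decrease monotonically. They test it on rounded versions of a tetrahedron, a cube and two cuboids, and on a torus and a sphere. The long and the flat cuboid converge much more slowly than the rest. Their comparison raises the question treated here: which shape is the fastest of all?

The local linear convergence of ICP on a given surface is analyzed by Pottmann et al. [14]. Our Theorem 1 adapts this kind of linearization to weights, edges and symmetries, and we regard it as preparation.

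The constraints that a surface imposes on small motions are used by Simon [16] and Gelfand et al. [8] to select data points. Choudhuri [5] uses them to design targets numerically, with pose accuracy as the aim. We know of no earlier result that identifies the shapes with the best convergence factor.

We work with exact data, uniformly distributed over the whole surface, and let the number of points tend to infinity. A trace argument shows that the local contraction factor is at least $1-1/d$. The main work is to determine the convex bodies that attain this bound. Without continuous symmetries the answer is the regular simplex, in every dimension (Theorem 4). In $\mathbb R^3$ the complete answer is the regular tetrahedron, the ball and one circular cone (Theorem 5). Every nearly optimal convex body in $\mathbb R^3$, other than a ball, is close to the tetrahedron or the cone (Theorem 6).

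The key step is a moment inequality for the boundary of a convex body, with equality exactly for simplices (Theorem 3). It appears to be new. Its closest relative is the sharp bound of Kannan, Lovász and Simonovits [11] on the covariance of a solid body in terms of its support function. The proof uses the one-dimensional comparison of Berwald [3] and Grünbaum [10], applied to the surface areas of caps. Other extremal problems for boundary moments are studied in [6,12], and the simplex is also extremal in Ball's reverse isoperimetric inequality [1].

## 2 Robust registration of surfaces

Let $d\ge2$, and let $K\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain. The model is the *closed surface* $X=\partial K$. Every convex body, that is, every compact convex set with interior points, is an admissible $K$. A point of $X$ is *regular* if a local Lipschitz graph representing $X$ is differentiable there. Almost every point is regular and has an outer unit normal $n$.

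We use the class $\mathcal Q$ of criterion functions from [2]. It consists of the even $C^1$ functions $\varrho$ with $\varrho(0)=0$ and derivative $\psi$ for which $w(r)=\psi(r)/r$ is nonnegative, bounded and nonincreasing on $(0,\infty)$. We exclude $\varrho=0$, so $w$ extends continuously to zero with $w(0)>0$. Least squares and the functions of Huber, Cauchy and Tukey all belong to $\mathcal Q$.

Given data points $p_1,\dots,p_N$, a scale $\sigma>0$ and a rigid motion $T$, one IRLS-ICP iteration finds points $y_i\in X$ closest to $x_i=Tp_i$ and sets

$$w_i=w\Big(\frac{|x_i-y_i|}{\sigma}\Big),\qquad U\in\arg\min_{U'}\sum_{i=1}^N w_i|U'x_i-y_i|^2,\qquad T^+=UT. \tag{1}$$

The minimum is over all rigid motions, and ties are broken arbitrarily.

We write $\langle\cdot\rangle$ for the mean over $X$ with respect to area, and **we always place the origin so that $\langle x\rangle=0$**. Put

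$$h=x\cdot n,\qquad \Sigma=\langle xx^{\mathrm T}\rangle,\qquad \Gamma=\langle nn^{\mathrm T}\rangle .$$

Let $\mathcal V$ be the space of rigid velocity fields $v(x)=b+\Omega x$, where $\Omega^{\mathrm T}=-\Omega$. The motion generated by $v$ in unit time is $\exp v$. Define two quadratic forms on $\mathcal V$,

$$M(v)=\langle |v|^2\rangle,\qquad A(v)=\langle (v\cdot n)^2\rangle .$$

The form $M$ is positive definite and serves as inner product. Let $B$ be the self-adjoint operator that represents $A$. Its eigenvalues lie in $[0,1]$.

The rigid motions that preserve $K$ form a compact group $G$, which fixes the origin. Let $\mathfrak g\subset\mathcal V$ be its Lie algebra. As in [2], we call $X$ *kinematic* if $\mathfrak g\ne\{0\}$.

The kernel of $B$ is $\mathfrak g$. Indeed, fields in $\mathfrak g$ are tangent to $X$ at regular points. Conversely, suppose $v\cdot n=0$ almost everywhere, and let $\varphi$ be smooth. Since $\operatorname{div}v=0$, the divergence theorem shows that $\int_K\varphi\circ\exp(tv)$ does not depend on $t$. Hence $\exp(tv)$ preserves $K$.

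The quantity to be maximized is the smallest positive eigenvalue of $B$,

$$\lambda(X)=\min\Big\{\frac{A(v)}{M(v)}:\ 0\ne v\perp\mathfrak g\Big\}. \tag{2}$$

It is invariant under similarities.

## 3 Convergence analysis

We first linearize one iteration.

**Lemma 1** *Let $p_1,\dots,p_N$ be regular points of $X$ with normals $n_i$. Suppose that, as $\epsilon\to0^+$, the current points in (1) are $x_i=p_i+\epsilon z_i+o(\epsilon)$. Then*

$$x_i-y_i=\epsilon(n_i\cdot z_i)n_i+o(\epsilon). \tag{3}$$

*Suppose also that $w_i\to\omega_i$, and that the points $p_i$ with $\omega_i>0$ affinely span $\mathbb R^d$. Then $U=\exp(\epsilon\delta+o(\epsilon))$, where $\delta\in\mathcal V$ is the unique solution of*

$$\sum_i\omega_i\,\delta(p_i)\cdot u(p_i)=-\sum_i\omega_i\,(n_i\cdot z_i)\,\big(n_i\cdot u(p_i)\big)\qquad\text{for all }u\in\mathcal V. \tag{4}$$

*Proof* We omit the index $i$ and put $P=I-nn^{\mathrm T}$. Since $|y-p|\le2|x-p|=O(\epsilon)$, regularity gives $n\cdot(y-p)=o(\epsilon)$. Hence $n\cdot(x-y)=\epsilon\,n\cdot z+o(\epsilon)$. The surface also contains a point $p+\epsilon Pz+o(\epsilon)$, so $|x-y|\le\epsilon|n\cdot z|+o(\epsilon)$. By Pythagoras' theorem $P(x-y)=o(\epsilon)$, which proves (3).

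Comparing $U$ with the identity in (1) gives $Ux_i-x_i=O(\epsilon)$ whenever $\omega_i>0$. These points span, so $U=\exp(\epsilon\delta_\epsilon)$ with $\delta_\epsilon$ bounded. The optimality condition for $U$ is

$$\sum_i w_i(Ux_i-y_i)\cdot u(Ux_i)=0\qquad\text{for all }u\in\mathcal V.$$

Dividing by $\epsilon$ and using (3), we see that every limit point of $\delta_\epsilon$ solves (4). The left side of (4) is a positive definite form, so the solution is unique. □

For exact data we choose coordinates in which $p_i\in X$, so that the identity is a correct registration. The error and the local contraction factor are

$$\operatorname{err}(T)=\min_{g\in G}\Big(\frac1N\sum_{i=1}^N|gTp_i-p_i|^2\Big)^{1/2},\qquad q_N=\limsup_{\operatorname{err}(T)\to0^+}\frac{\operatorname{err}(T^+)}{\operatorname{err}(T)} .$$

**Theorem 1** *Let $p_1,p_2,\dots$ be independent and uniformly distributed on a closed surface $X$. For every $\varrho\in\mathcal Q$ and every fixed $\sigma>0$, almost surely $q_N\to1-\lambda(X)$ as $N\to\infty$.*

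*Proof* Almost surely all the points are regular, and they span for large $N$. Define $M_N,A_N,B_N,\lambda_N$ as in Sect. 2, with sample means in place of $\langle\cdot\rangle$. In this proof, norms and orthogonality refer to $M_N$. The operator $B_N$ vanishes on $\mathfrak g$ and preserves $\mathfrak g^\perp$. Let $\Pi$ be the orthogonal projection onto $\mathfrak g^\perp$. For small $v$,

$$\operatorname{err}(\exp v)=\|\Pi v\|+O(\|v\|^2). \tag{5}$$

To see this, note that the minimizing $g$ has the form $\exp u$ with $u\in\mathfrak g$ and $\|u\|=O(\|v\|)$. For every such $u$ we have $\exp(u)\exp(v)p_i-p_i=(u+v)(p_i)+O(\|v\|^2)$.

Consider a sequence of motions $T$ with $\epsilon=\operatorname{err}(T)\to0^+$. Replacing $T$ by $gT$, with $g\in G$, replaces $T^+$ by $gT^+$. We may therefore assume that the minimum defining $\operatorname{err}(T)$ is attained at the identity. Along a subsequence, $T=\exp(\epsilon v+o(\epsilon))$ with $\|v\|=1$, and (5) gives $v\perp\mathfrak g$.

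All weights tend to $w(0)>0$. Lemma 1 with $z_i=v(p_i)$ gives $\delta=-B_Nv$, so

$$T^+=\exp\big(\epsilon(I-B_N)v+o(\epsilon)\big).$$

By (5) the quotient of the errors tends to $\|(I-B_N)v\|$. Every unit vector $v\perp\mathfrak g$ arises in this way, so $q_N=1-\lambda_N$.

Both $\lambda_N$ and $\lambda(X)$ are eigenvalue number $\dim\mathfrak g+1$ in increasing order. The law of large numbers gives $A_N\to A$ and $M_N\to M$, and hence $\lambda_N\to\lambda(X)$. □

Repeating the argument shows that the factor for $k$ iterations is $q_N^k$. With Tukey's function one may also add any finite set of outliers whose scaled distances to $X$ exceed the cut-off. They have weight zero near the solution and do not affect the iteration there.

When the data are noisy, the criterion function does affect the factor. For small noise its effect separates from that of the shape. Let $\zeta$ be a standard normal variable and put

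$$\gamma=\frac{\mathbb E[\zeta^2w(\zeta)]}{\mathbb E[w(\zeta)]}\in(0,1].$$

The upper bound holds because $w$ is nonincreasing in $|\zeta|$. Quotients of this kind are familiar from IRLS in regression, cf. [7].

**Theorem 2** *Let $p_i$ be as in Theorem 1, and let the data be $p_i+\sigma\eta_i$, where the $\eta_i$ are independent standard normal vectors, independent of the points. Fix $v\in\mathcal V$ and take $T=\exp(\sigma v)$. Almost surely, for large $N$,*

$$T^+=\exp\big(\sigma\Phi_N(v)+o(\sigma)\big)\qquad(\sigma\to0),$$

*and $\Phi_N(v)\to\Phi(v)$ as $N\to\infty$. The map $\Phi$ is deterministic and smooth, with $\Phi(0)=0$ and $\Phi'(0)=I-\gamma B$. In particular, the norm of $\Phi'(0)$ on $\mathfrak g^\perp$ is $1-\gamma\lambda(X)$.*

*Proof* Apply Lemma 1 with $\epsilon=\sigma$ and $z_i=v(p_i)+\eta_i$. By (3), the limiting weights are $\omega_i=w(n_i\cdot v(p_i)+n_i\cdot\eta_i)$. Given $p_i$, this weight is positive with positive probability, so the spanning condition holds for large $N$.

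Put $\bar w(t)=\mathbb E\,w(t+\zeta)>0$ and $\bar\psi(t)=\mathbb E\,\psi(t+\zeta)$. Both functions are smooth. The law of large numbers, applied to (4), shows that $\delta=\Phi(v)-v$ is determined by

$$\big\langle\bar w(v\cdot n)\,\delta\cdot u\big\rangle=-\big\langle\bar\psi(v\cdot n)\,n\cdot u\big\rangle\qquad\text{for all }u\in\mathcal V.$$

Since $\bar\psi(0)=0$ and $\bar\psi'(0)=\mathbb E[\zeta\psi(\zeta)]=\gamma\bar w(0)$, we get $\delta=-\gamma Bv+O(\|v\|^2)$. □

In both settings, the fastest surface is the one with the largest $\lambda$.

## 4 A moment inequality

In this section $K$ is a convex body with volume $V$, surface area $S$, support function $h_K$ and solid centroid $c$. The origin is still the centroid of the boundary. Put $m=V/S$. The divergence theorem gives

$$\langle n\rangle=0,\qquad\langle h\rangle=dm. \tag{6}$$

We use two standard facts about the surface area $S(\cdot)$ of convex bodies. It is strictly increasing under inclusion. Also, $S(\cdot)^{1/(d-1)}$ is concave under Minkowski combinations, by the general Brunn–Minkowski theorem [15, Theorem 7.4.5].

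The first lemma is a case of Berwald's inequality [3]. We include the proof for the sake of the equality case.

**Lemma 2** *Let $f:[0,H)\to[0,\infty)$ be concave with $f(0)=1$, and put $F=f^{d-1}$. Then*

$$\int_0^H2tF(t)\,dt\le\frac{2d}{d+1}\Big(\int_0^HF(t)\,dt\Big)^2,$$

*with equality if and only if $f(t)=1-t/H$.*

*Proof* Extend $F$ by zero. Concavity gives $f(t)\ge1-t/H$, so $L=d\int F$ satisfies $L\ge H$. The function $F_*(t)=(1-t/L)_+^{d-1}$ has the same integral as $F$.

The difference $f(t)-(1-t/L)$ is concave on $[0,H)$ and vanishes at zero. Hence there is a $t_0\in[0,H]$ such that $F\ge F_*$ on $(0,t_0)$ and $F\le F_*$ on $(t_0,\infty)$. It follows that $\int(t-t_0)(F-F_*)\,dt\le0$, that is,

$$\int2tF\,dt\le\int2tF_*\,dt=\frac{2L^2}{d(d+1)} .$$

Equality holds exactly when $F=F_*$ almost everywhere, and then $L=H$. □

A *pyramid* is the convex hull of a $(d-1)$-dimensional compact convex set, its base, and a point outside the hyperplane of the base.

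**Lemma 3** *For every unit vector $u$,*

$$u^{\mathrm T}\Sigma u\le\frac{d-1}{d+1}\big(h_K(u)+m\big)^2+m^2+2m\,c\cdot u. \tag{7}$$

*Equality holds if and only if $K$ is a pyramid whose base has outer normal $u$.*

*Proof* Let $s(x)=h_K(u)-x\cdot u$, and let $H$ be the maximum of $s$ on $K$. For $0\le t<H$ define

$$K_t=\{x\in K:s(x)\ge t\},\qquad F(t)=S(K_t)/S .$$

Convexity gives $K_{(1-\alpha)t+\alpha t'}\supset(1-\alpha)K_t+\alpha K_{t'}$ for $0\le\alpha\le1$. Thus $F^{1/(d-1)}$ is concave and $F(0)=1$, so Lemma 2 applies.

For $t>0$, the boundary of $K_t$ consists of $X\cap\{s>t\}$ and a flat face with outer normal $u$. The normals of $\partial K_t$ integrate to zero, so the flat face has area $-\int_{X\cap\{s>t\}}n\cdot u$. Therefore

$$F(t)=\big\langle(1-n\cdot u)\,\mathbf 1_{\{s>t\}}\big\rangle .$$

We have $\langle s\rangle=h_K(u)$ and $\langle s^2\rangle=h_K(u)^2+u^{\mathrm T}\Sigma u$. The divergence theorem gives

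$$-\langle s\,n\cdot u\rangle=m,\qquad-\langle s^2\,n\cdot u\rangle=\frac2S\int_Ks=2m\big(h_K(u)-c\cdot u\big).$$

Integrating the formula for $F$, we obtain

$$\int F\,dt=h_K(u)+m,\qquad\int2tF\,dt=u^{\mathrm T}\Sigma u+\big(h_K(u)+m\big)^2-m^2-2m\,c\cdot u .$$

Lemma 2 now gives (7), with equality exactly when $F(t)=(1-t/H)^{d-1}$.

This identity holds for a pyramid with base normal $u$. Conversely, assume it, and choose $p\in K$ with $s(p)=H$. The body $p+(1-t/H)(K-p)$ is contained in $K_t$ and has the same surface area, so it equals $K_t$. A point $x\in K$ with $s(x)=t\in(0,H)$ therefore lies on a segment from $p$ to a point of $K\cap\{s=0\}$. Taking closures shows that $K$ is a pyramid over this face. □

**Theorem 3** *For every convex body in $\mathbb R^d$, with the origin at the centroid of its boundary,*

$$\operatorname{tr}(\Sigma\Gamma)\le\frac{d-1}{d+1}\langle h^2\rangle+\frac2{d+1}\langle h\rangle^2. \tag{8}$$

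*Equality holds if and only if the body is a simplex.*

*Proof* Put $u=n(x)$ in (7), so that $h_K(u)=h(x)$, and average over $x\in X$. The left side becomes $\operatorname{tr}(\Sigma\Gamma)$. By (6), the term with $c$ disappears and the right side becomes

$$\frac{d-1}{d+1}\big(\langle h^2\rangle+(2d+1)m^2\big)+m^2=\frac{d-1}{d+1}\langle h^2\rangle+\frac{2d^2m^2}{d+1}.$$

This proves (8).

Let $\mathcal U$ be the set of unit vectors $u$ for which $K$ is a pyramid with base normal $u$. Equality holds exactly when $n(x)\in\mathcal U$ for almost every $x$. This is true for a simplex.

For the converse, let $p_u$ be the apex and $s_u(x)=h_K(u)-x\cdot u$, for $u\in\mathcal U$. The base is the convex hull of the extreme points of $K$ other than $p_u$. Different elements of $\mathcal U$ therefore have different apices, and

$$s_u(p_u)>0,\qquad s_u(p_{u'})=0\quad(u'\ne u).$$

The affine functions $s_u$ are thus linearly independent, so $\mathcal U$ has at most $d+1$ elements. In the case of equality, the corresponding bases cover almost all of $X$. Their union is closed, so they cover $X$. Hence $K$ is a polytope with at most $d+1$ facets, that is, a simplex. □

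We shall use the theorem when $\Gamma=I/d$. This condition characterizes the position of minimal surface area [9,13].

**Lemma 4** *If a convex body satisfies $\Gamma=I/d$ and $\langle|x|^2\rangle\ge d\langle h^2\rangle$, then it is a regular simplex.*

*Proof* The left side of (8) is at least $\langle h^2\rangle$, and the right side is at most $\langle h^2\rangle$. So equality holds and $K$ is a simplex.

Let its facets have normals $u_0,\dots,u_d$ and area fractions $\pi_0,\dots,\pi_d$. Then

$$\sum\pi_i=1,\qquad\sum\pi_iu_i=0,\qquad d\sum\pi_iu_iu_i^{\mathrm T}=I.$$

The square matrix with columns $\sqrt{\pi_i}\,(\sqrt d\,u_i,1)$ thus has orthonormal rows, and therefore orthonormal columns. This gives $u_i\cdot u_j=-1/d$ for $i\ne j$, so the simplex is regular. □

## 5 Optimal shapes

**Theorem 4** *Every closed surface in $\mathbb R^d$ satisfies $\lambda(X)\le1/d$, and equality implies $\Gamma=I/d$. If $K$ is convex and $X$ is not kinematic, then $\lambda(X)=1/d$ if and only if $K$ is a regular simplex. In that case $B=I/d$.*

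*Proof* A constant field $b$ is orthogonal to $\mathfrak g$, since $\langle\Omega x\rangle=0$. Its quotient in (2) is $b^{\mathrm T}\Gamma b/|b|^2$. As $\operatorname{tr}\Gamma=1$, the first two assertions follow.

Suppose that $K$ is convex, $\mathfrak g=\{0\}$ and $\lambda(X)=1/d$. Then $dA(v)\ge M(v)$ for all $v\in\mathcal V$. Apply this to the coordinate rotations $v_{jk}(x)=x_je_k-x_ke_j$, $j<k$. They satisfy

$$\sum_{j<k}(v_{jk}\cdot n)^2=|x|^2-h^2,\qquad\sum_{j<k}|v_{jk}|^2=(d-1)|x|^2 .$$

Summation gives $d\langle|x|^2-h^2\rangle\ge(d-1)\langle|x|^2\rangle$, that is, $\langle|x|^2\rangle\ge d\langle h^2\rangle$. By Lemma 4, $K$ is a regular simplex.

Conversely, take a regular simplex with inradius one and facet normals $u_i$. Its vertices are $-du_j$, and

$$\sum u_j=0,\qquad\sum u_ju_j^{\mathrm T}=\frac{d+1}dI .$$

A uniform point in a simplex with $d$ vertices $c_j$ has second moment matrix

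$$\frac{\sum c_jc_j^{\mathrm T}+(\sum c_j)(\sum c_j)^{\mathrm T}}{d(d+1)}.$$

On facet $i$, the mean of $x$ is therefore $u_i$ and the mean of $xx^{\mathrm T}$ is $I$. In particular $\Sigma=I$. For $v=b+\Omega x$, the mean of $(v\cdot u_i)^2$ on that facet is $(b\cdot u_i)^2+|\Omega u_i|^2$, because $u_i\cdot\Omega u_i=0$. Averaging over the facets gives

$$A(v)=\frac{|b|^2+\|\Omega\|_F^2}{d}=\frac{M(v)}d .\qquad\square$$

On a kinematic surface some rotations are excluded from (2), and the summation above is no longer available. We treat bodies of revolution by replacing their circular cross-sections with triangles. This changes the second moments by exactly the amount needed to apply Lemma 4.

**Theorem 5** *A convex body in $\mathbb R^3$ satisfies $\lambda(X)=1/3$ if and only if it is one of the following:*

1. *a regular tetrahedron;*
2. *a right circular cone whose slant height is three times its base radius;*
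3. *a ball.*

*In each case $B=I/3$ on $\mathfrak g^\perp$. Every other convex body in $\mathbb R^3$ has $\lambda(X)<1/3$.*

*Proof* A subalgebra of $\mathfrak{so}(3)$ has dimension $0$, $1$ or $3$. Dimension $0$ is covered by Theorem 4. In dimension $3$ the body is a ball, $\mathfrak g^\perp$ consists of the constant fields, and $\Gamma=I/3$.

In the remaining case $K$ is a body of revolution, say about the third axis, and $\mathfrak g$ is spanned by $e_3\times x$. Since $\Sigma$ is diagonal,

$$\mathfrak g^\perp=\{b+\omega\times x:\ \omega\perp e_3\}.$$

Parametrize the meridian by arc length as $(r(\ell),z(\ell))$, with outer unit normal $(\alpha,\beta)=(\dot z,-\dot r)$. Flat ends, if any, are part of the meridian.

Let $C$ be either the unit circle or an equilateral triangle circumscribed about it, and consider the surface

$$\{(r(\ell)\theta,\ z(\ell)):\theta\in C\}.$$

The circle gives $X$. The triangle gives the boundary $X'$ of a body $K'$. This body is convex, because the radius of the cross-sections of $K$ is a concave function of the height.

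Let $\nu$ be the outer normal of $C$ at $\theta$, and let $d\theta$ denote arc length on $C$. For both curves $\theta\cdot\nu=1$. The component of $(\dot r\theta,\dot z)$ orthogonal to the tangent of $C$ is therefore the unit vector $(\dot r\nu,\dot z)$. It follows that, on both surfaces,

$$\text{area element}=r\,d\ell\,d\theta,\qquad n=(\alpha\nu,\beta),\qquad x\cdot n=\alpha r+\beta z .$$

Under normalized area, $\ell$ has the same distribution on $X$ and $X'$, and $\theta$ is independent of $\ell$ and uniform on $C$.

On both curves, $\theta$ has mean zero and $\nu\nu^{\mathrm T}$ has mean $I/2$. The mean of $|\theta|^2$ is $1$ on the circle and $2$ on the triangle. Thus $X'$ has its centroid at the origin, and, with primes referring to $X'$,

$$\Gamma'=\Gamma,\qquad\langle h^2\rangle'=\langle h^2\rangle,\qquad\langle|x|^2\rangle'=\langle z^2\rangle+2\langle r^2\rangle. \tag{9}$$

Suppose that $\lambda(X)=1/3$. Then $\Gamma=I/3$. Add the inequalities $3A(v)\ge M(v)$ for $v=e_1\times x$ and $v=e_2\times x$. Since $A(e_3\times x)=0$, the result is

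$$3\langle z^2+r^2-h^2\rangle\ge\langle2z^2+r^2\rangle,\qquad\text{that is,}\qquad\langle z^2\rangle+2\langle r^2\rangle\ge3\langle h^2\rangle .$$

By (9) and Lemma 4, $K'$ is a regular tetrahedron. The third axis is a threefold symmetry axis of $K'$, so it joins a vertex to the center of the opposite face. Hence $K$ is the cone with that vertex as apex and the incircle of that face as base. Its slant height is the altitude of a face, which is three times the inradius of the face.

Conversely, let $K$ be this cone, scaled so that $K'$ has inradius one. The computation in Theorem 4, together with (9), gives

$$\Gamma=I/3,\qquad h=1,\qquad\langle z^2\rangle=\langle r^2\rangle=1.$$

For $v=b+\omega\times x$ with $\omega\perp e_3$, we obtain $M(v)=|b|^2+\tfrac32|\omega|^2$. Regarding $\theta$ as a horizontal unit vector, we have

$$v\cdot n=b\cdot n+(\alpha z-\beta r)\,\omega\cdot(e_3\times\theta).$$

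After averaging over $\theta$, the mixed term in $A(v)$ is a multiple of

$$\langle\alpha(\alpha z-\beta r)\rangle=\langle z-\beta h\rangle=\langle z\rangle-\langle\beta\rangle=0 .$$

Also $\langle(\alpha z-\beta r)^2\rangle=\langle z^2+r^2-h^2\rangle=1$. Hence $A(v)=\tfrac13|b|^2+\tfrac12|\omega|^2=M(v)/3$. □

The tetrahedron and the cone also account for all nearly optimal convex shapes other than the ball itself.

**Theorem 6** *Let $K_j\subset\mathbb R^3$ be convex bodies of diameter one, none of them a ball, with $\lambda(\partial K_j)\to1/3$. Then, after translations, every subsequence has a further subsequence that converges in the Hausdorff metric to a regular tetrahedron or to the cone of Theorem 5. Conversely, if convex bodies $K_j$ converge to a regular tetrahedron, then $\lambda(\partial K_j)\to1/3$.*

*Proof* The joint distribution of $(x,n)$ is weakly continuous under Hausdorff convergence of convex bodies, by the continuity of support measures [15, Theorem 4.2.1]. Hence the six eigenvalues of $B$ are continuous. This proves the last assertion.

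For the first, the orthogonal projection of a convex body along a unit vector $u$ has area $\tfrac S2\langle|n\cdot u|\rangle$. Moreover,

$$\lambda(X)\le u^{\mathrm T}\Gamma u\le\langle|n\cdot u|\rangle\le1.$$

So all projections of $K_j$ have comparable areas, uniformly in $j$. By John's theorem, the axes of the maximal ellipsoid in $K_j$ are uniformly comparable, and the inradii are bounded below.

By Blaschke's selection theorem, we may pass to a subsequence that converges to a convex body and on which $\dim\mathfrak g$ has a constant value $k\in\{0,1\}$. The limit has $k$ eigenvalues equal to zero, and all the others are at least $1/3$. Theorem 5 identifies it. □

## 6 Comparison of surfaces

The eigenvalues can be computed exactly for the types of surfaces tested in [2], with the edges left unrounded. For a cuboid with sides $a_1,a_2,a_3$, the reflection symmetries make the coordinate translations and rotations eigenvectors of $B$. Integration over the faces gives

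$$\frac{a_1a_2}{a_1a_2+a_2a_3+a_3a_1}\qquad\text{and}\qquad\frac{a_3(a_1^3+a_2^3)}{a_3(a_1+a_2)^3+a_1a_2(a_1^2+a_2^2)}$$

for the translation along, and the rotation about, the third axis. A torus with radii $R>r$ has the positive eigenvalues $1/2$ and $1/4$ for translations, and $R^2/(2R^2+5r^2)$ for tilts.

**Table 1** Limiting factors for exact data. The last column is $\log10/|\log(1-\lambda)|$

| Surface | $\lambda$ | Factor $1-\lambda$ | Iterations per decimal digit |
|---|---|---|---|
| Tetrahedron, cone, sphere | $1/3$ | 0.667 | 5.7 |
| Torus, $R=2r$ | $1/4$ | 0.750 | 8.0 |
| Cuboid $3:2:2$ | $35/164$ | 0.787 | 9.6 |
| Cube | $1/5$ | 0.800 | 10.3 |
| Cuboid $10:10:1$ | $1/14$ | 0.929 | 31.1 |
| Cuboid $10:1:1$ | $1/21$ | 0.952 | 47.2 |

The long and the flat cuboid are slow, as observed in [2]. The slowest motion of the long one is a translation, and that of the flat one is a rotation about its short axis. The cube is not the fastest cuboid.

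Convexity cannot be dropped from Theorem 5. Let $K$ be the union of $[-4,4]\times[-1,1]^2$ and the two boxes obtained by permuting the coordinates. By cubic symmetry, the translations have eigenvalue $1/3$ and the rotations have eigenvalue $\tfrac12\big(1-\langle h^2\rangle/\langle|x|^2\rangle\big)$. Here $\int_Xh^2=528$ and $\int_X|x|^2=1600$. The rotational eigenvalue is $0.335$, so $\lambda(X)=1/3$.

## 7 Discussion

On the three optimal shapes, all errors that are not symmetries decay at the same rate. Tripling the step therefore cancels the linear error term for exact data, in the limit of many points. No other convex body in $\mathbb R^3$ admits a fixed step multiplier with this property. If $B$ is a multiple of the identity on $\mathfrak g^\perp$, the translations force the multiple to be $1/3$, and Theorem 5 applies.

In [2] the scale is reduced at a rate that is meant to match the expected speed of convergence. Formula (2) gives that speed from the model alone, although we have not analyzed a varying scale.

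Our results concern the local behavior of the point-to-point iteration, with the whole surface sampled uniformly. They say nothing about the size of the region of convergence, and other sampling densities or partial views may favor other shapes. For $d\ge4$, the optimal convex bodies with continuous symmetries remain to be classified.
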